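\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\val}{\operatorname{val}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{The limits of a minimum cut analysis for the double and multiple unicast problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what the minimum cuts between sets of sources and sets of terminals determine about the capacity region of a directed acyclic network with unit capacity edges. For two sessions we take the weakest nontrivial interference: the $s_1-t_1$ cut is $N$, while the $s_2-t_2$ cut and both cross cuts are one. The cuts then guarantee the rates $(N,0)$ and $(N-1,1)$, and the cut-set bound allows $(N,1)$. Consider closed convex regions between these two bounds in which rate can be moved from the first session to the second one for one. We show that any two nested regions of this kind are, within $\varepsilon$ and for all large $N$, the linear capacity region and the Shannon capacity region of a single network. In particular, nonlinear codes can attain the cut-set bound while linear codes gain at most $\varepsilon$ over what the cuts guarantee. Whether the sum capacity of such a network is $N+1$ is undecidable when $N$ is unbounded. For an unbounded number of sessions, some of which have rate zero, we show that finding the rates guaranteed by the cuts is as hard as finding the capacity region of an arbitrary multiple unicast network. It is undecidable, and linear codes do not suffice for it.
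\end{abstract}

\section{Introduction}

Minimum cuts determine the capacity of a multicast connection, and linear codes attain it \cite{al,km}. No comparable description is available for two unicast sessions. Huang and Ramamoorthy \cite{hr} therefore proposed to keep only the \emph{cut vector} of a network, the list of minimum cuts between sets of sources and sets of terminals, and to ask which rates follow from it. They derived achievable regions for linear codes, and sorted networks by the interference measure $k_{1-2}+k_{2-1}$, the sum of the two cross cuts. Further regions of this type appear in \cite{ef,xu}.

Two questions about the reach of this approach arise. The first is whether it gives the true capacity region, or at least its form, when the interference is small. Double unicast is known to be hard in general \cite{katw}, but in that reduction both rates grow with the instance. In contrast, the rate pair $(1,1)$ is completely understood \cite{ws,sd}, and the pair $(N,1)$ is characterized by edge cuts in a special class of networks \cite{zcm}. The second question is whether the rates guaranteed by a cut vector are easier to find than the capacity region of a given network.

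In this work we answer both questions in the negative, for directed acyclic networks with unit capacity edges.

Our main result (Theorem \ref{th:main}) concerns networks in which $s_2$ has one outgoing edge and $t_2$ has one incoming edge, so that neither session can cause more than one unit of interference. The cuts leave only a triangle of rate pairs undecided. We show that the capacity region can follow, within $\varepsilon$, any concave curve in this triangle that respects a one for one exchange of rates. The linear capacity region of the same network can follow any such curve below the first. The $s_1-t_1$ cut $N$ has to be large, depending on the curves and on $\varepsilon$. With the same networks we reduce membership in the closed entropic cone to achievability of $(N,1)$ (Theorem \ref{th:member}).

Our second result (Theorem \ref{th:many}) is that a cut vector with enough sessions, some of rate zero, can force every network having that cut vector to simulate a prescribed network. Thus the minimum cut problem for many sessions contains the general multiple unicast problem.

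Section \ref{sec:model} fixes the model. Section \ref{sec:main} states and proves the results. Section \ref{sec:comp} relates them to earlier work and says what they leave open.

\section{System Model}
\label{sec:model}

A network is a directed acyclic multigraph $G$ with unit capacity edges, sources $s_1,\dots,s_K$ without incoming edges, and terminals $t_1,\dots,t_K$ without outgoing edges. As in \cite{hr}, $k_{I-J}$ is the minimum cut from $\{s_i:i\in I\}$ to $\{t_j:j\in J\}$, and the cut vector lists all these values. Logarithms are to base two.

Source $s_i$ has a uniform message $X_i$ for $t_i$, and the messages are independent. In a code of length $n$ every edge carries $n$ bits, which are a function of what its tail observes. A rate vector is \emph{achievable} if there are codes with $n\to\infty$, error probability tending to zero, and $\liminf H(X_i)/n\ge R_i$ for all $i$. The achievable vectors form the capacity region $C(G)$. For a finite field $F$, the linear capacity region $C_F(G)$ is defined in the same way. Here edges carry vectors in $F^n$, all maps are linear, decoding is exact, and rates are measured in symbols of $F$.

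A \emph{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(A|B)=h(A\cup B)-h(B)$. We use three classes of polymatroids.
\begin{itemize}
\item $\mathcal A$ consists of the \emph{almost entropic} polymatroids, the limits of entropy functions of finite random variables. On each ground set it is a convex cone \cite{zy}.
\item $\mathcal L_F$ consists of the limits of functions $S\mapsto\frac1\ell\dim\sum_{i\in S}V_i$, where the $V_i$ are subspaces over $F$ and $\ell$ is a positive integer.
\item $\mathcal I$ consists of the polymatroids that satisfy Ingleton's inequality
\[
I(A;B)\le I(A;B|C)+I(A;B|D)+I(C;D)
\]
for all subsets $A,B,C,D$, where $I(A;B|C)=h(A|C)-h(A|B\cup C)$. It contains every $\mathcal L_F$ \cite{ing}.
\end{itemize}
Each class is closed under limits, positive scaling and restriction to a subset. Below, $\mathcal K$ stands for any one of them.

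\section{Capacity regions for a given cut vector}
\label{sec:main}

First let $K=2$. If $k_{1-2}=0$ or $k_{2-1}=0$, then no $s_1-t_1$ path meets an $s_2-t_2$ path, and routing achieves $(k_{1-1},k_{2-2})$. The next case is that of unit interference, and we consider the cut vector $\kappa_N$ given by
\begin{align*}
&k_{1-1}=k_{1-12}=k_{12-1}=N,\qquad k_{12-12}=N+1,\\
&k_{2-2}=k_{1-2}=k_{2-1}=k_{2-12}=k_{12-2}=1 .
\end{align*}

Call $g:[0,1]\to[0,\infty)$ a \emph{profile} if it is continuous, concave and nondecreasing. It defines the following region.

\noindent\underline{Region $\mathcal R_N(g)$:}
\begin{align*}
&0\le R_1\le N,\qquad 0\le R_2\le 1,\\
&R_1+R_2\le N+g(N-R_1)\quad\text{if }R_1\ge N-1 .
\end{align*}

A network with cut vector $\kappa_N$ supports $(N,0)$, and it supports $(N-1,1)$ by \cite[Lemma 4.9]{hricc}. Together with the cut-set bound this gives
\[
\mathcal R_N(0)\subseteq C(G)\subseteq\mathcal R_N(1)=[0,N]\times[0,1].
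\]
Concavity of $g$ says that $\mathcal R_N(g)$ is convex. Monotonicity says that rate can be moved from the first session to the second one for one, until $R_2=1$. This is the kind of trade made in the Rate Exchange Lemma of \cite{hr}.

\subsection{Unit Interference Case}

Call a profile \emph{simple} if it is the minimum of finitely many functions $\theta\mapsto\alpha+\beta\theta$ with rational $\alpha\ge0$ and $\beta>0$.

\begin{theorem}
\label{th:main}
Let $f\le g$ be profiles and let $\varepsilon>0$. For every sufficiently large $N$ there is a network $G$ with cut vector $\kappa_N$ such that
\begin{align*}
\mathcal R_N(g)&\subseteq C(G)\subseteq\mathcal R_N(g+\varepsilon),\\
\mathcal R_N(f)&\subseteq C_F(G)\subseteq\mathcal R_N(f+\varepsilon)
\end{align*}
for every finite field $F$. If $g$ is simple, then $G$ can be chosen with $C(G)=\mathcal R_N(g)$.
\end{theorem}

The choice $f=0$, $g=1$ gives the largest separation that the cut vector permits.

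\begin{corollary}
\label{cor:gap}
For every $\varepsilon>0$ and all large $N$, some network with cut vector $\kappa_N$ supports $(N,1)$, while every linear code on it has $R_1+R_2\le N+\varepsilon$.
\end{corollary}

Every edge can carry all of $X_2$, so edge capacities alone do not restrict the second session. Our strategy is to let the first session impose the restrictions. We describe them abstractly as a circuit, and then build a network that behaves like the circuit.

\subsubsection{Circuits}
A \emph{circuit} is a finite sequence of gates. The first gate is the input $x$, and one gate is the output, denoted $\out$. Every gate after the first is one of the following, where $a$ and $b$ are earlier gates:
\begin{itemize}
\item a \emph{join} $v=a\vee b$;
\item a \emph{meet} $v=a\wedge b$;
\item a \emph{limiter} $v=[a]_c$, with a rational cap $c\in[0,1]$.
\end{itemize}
Joins and meets of more than two gates abbreviate chains of binary gates.

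A \emph{solution of length} $n$, where $n>0$ is real, consists of a set $\mathcal X$ with $|\mathcal X|\le2^n$ and a function $\phi_v$ on $\mathcal X$ for each gate, subject to the following conditions.
\begin{itemize}
\item $\phi_x$ and $\phi_{\out}$ are injective.
\item At a join, $(\phi_a,\phi_b)$ determines $\phi_v$.
\item At a meet, each of $\phi_a$ and $\phi_b$ determines $\phi_v$.
\item At a limiter, $\phi_a$ determines $\phi_v$, and $\phi_v$ takes at most $2^{cn}$ values.
\end{itemize}
Its rate is $\frac1n\log|\mathcal X|$. The circuit \emph{passes rate} $r$ if it has solutions of rate at least $r-\eta$ for every $\eta>0$. By taking Cartesian powers, it then has such solutions of every large length. It passes rate $r$ \emph{over} $F$ if $\mathcal X$ can be taken to be an $F$-vector space and all $\phi_v$ to be linear. Restricting a solution to a subset, or to a subspace, gives a solution.

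For converses we use a \emph{$\delta$-valuation}. This is a polymatroid $h$ on the set of gates with $h(x)\le1$ and
\begin{align*}
&h(v|a,b)=0&&\text{at joins},\\
&h(v|a)=0,\quad h(v|b)\le\delta&&\text{at meets},\\
&h(v|a)=0,\quad h(v)\le c+\delta&&\text{at limiters}.
\end{align*}
A $0$-valuation is called a valuation. For a circuit $\Gamma$, let $\val^\delta_{\mathcal K}(\Gamma)$ be the maximum of $h(\out)$ over the $\delta$-valuations in $\mathcal K$, and put $\val_{\mathcal K}=\val^0_{\mathcal K}$. Every gate satisfies $h(v|x)=0$, so all values of $h$ lie in $[0,1]$. By compactness the maximum exists, and
\begin{equation}
\label{eq:cont}
\lim_{\delta\to0}\val^\delta_{\mathcal K}(\Gamma)=\val_{\mathcal K}(\Gamma).
\end{equation}

\subsubsection{The network of a circuit}
Assign integers $0\le p_v<q_v$ to each limiter and an integer $q_v\ge1$ to each meet. For rational $\theta\in[0,1]$, let $\Gamma(\theta)$ be the circuit in which limiter $v$ has the cap
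\[
c_v(\theta)=(p_v+\theta)/q_v .
\]
We construct one network $G_\Gamma$ that will behave like $\Gamma(\theta)$ when $R_1=N-\theta$.

Each gate $v$ has a node $o_v$ with a single incoming edge $e_v$. The edge $e_x$ is the only edge leaving $s_2$.

\emph{The base.} There are nodes $u_0,\alpha_0,\beta_0,d$, an edge $z_0=(\alpha_0,\beta_0)$, and the edges
\begin{gather*}
s_1\to u_0\to\alpha_0,\qquad o_x\to\alpha_0,\qquad \beta_0\to t_1,\\
\beta_0\to d,\qquad o_{\out}\to d,\qquad d\to t_2 .
\end{gather*}
The base may also contain any number of direct edges from $s_1$ to $t_1$.

\emph{Joins.} For $v=a\vee b$, the tail of $e_v$ is a new node with one edge from $o_a$ and one from $o_b$.

\emph{Cells.} A limiter or meet $v$ with first argument $a$ becomes a \emph{cell}. Write $q=q_v$. The cell has a data node $u$, a side node $w$, and a path
\[
o_a\to\alpha_1\xrightarrow{\,g_1\,}\beta_1\to\cdots\to\alpha_q\xrightarrow{\,g_q\,}\beta_q\to\alpha_{q+1}\xrightarrow{\,e_v\,}o_v .
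\]
There is an edge $u\to\alpha_j$ for $1\le j\le q+1$. For $1\le j\le q$ there is a node $\gamma_j$ with edges $\beta_j\to\gamma_j$, $w\to\gamma_j$ and $z_j=(\gamma_j,t_1)$. The two kinds of cell differ only in what enters $u$ and $w$.
\begin{itemize}
\item For a meet $a\wedge b$, the node $u$ has $q$ edges from $s_1$, and $w=o_b$.
\item For a limiter, $u$ has $q-p_v$ edges from $s_1$. The node $w$ is new. It has $p_v$ edges from $s_1$, and one edge from the data node of the preceding limiter (from $u_0$ for the first limiter).
\end{itemize}

The network is acyclic, since edges between the parts belonging to different gates follow the order of the gates. Let $N$ be the number of edges leaving $s_1$. A cell has $q$ edges from $s_1$ and $q$ edges to $t_1$, so $N$ edges enter $t_1$. The direct edges let us raise $N$ to any larger value.

\begin{lemma}
\label{lem:embed}
\textit{Embedding Lemma.} Let $\theta\in[0,1]$ be rational. If $\Gamma(\theta)$ passes rate $r$, then
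\[
\bigl(N-\theta,\ \min(1,\theta+r)\bigr)\in C(G_\Gamma).
\]
If it passes rate $r$ over $F$, this pair lies in $C_F(G_\Gamma)$. The cut vector of $G_\Gamma$ is $\kappa_N$.
\end{lemma}

\begin{IEEEproof}
In the general case put $F=GF(2)$. Take a large $n$ for which $\theta n$ and all $c_v(\theta)n$ are integers, and a solution of length $n\log|F|$ and rate close to $r$. Restrict it, if needed, so that $|\mathcal X|\le|F|^{(1-\theta)n}$. Encode the values of each $\phi_v$ in $F^n$, and those of a limiter in $F^{c_v(\theta)n}$. Use linear encodings if the solution is linear.

Let $X_2$ consist of a vector in $F^{\theta n}$ and an element of $\mathcal X$. This fits on one edge. The first part is routed through $z_0$ to $d$, and the other $(1-\theta)n$ symbols of $z_0$ carry part of $X_1$. We now arrange that each $e_v$ carries $\phi_v$, and that each edge $z_j$ of each cell carries $n$ further symbols of $X_1$. For a join this is immediate.

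In a meet cell, $u$ receives blocks $\xi_1,\dots,\xi_q\in F^n$ of $X_1$. It sends $\xi_j-\xi_{j-1}$ to $\alpha_j$, where $\xi_0=\xi_{q+1}=0$. Node $\alpha_1$ computes $\phi_v$ from $\phi_a$, and each $\alpha_j$ adds what it receives from $u$. Then $g_j$ carries $\phi_v+\xi_j$ and $e_v$ carries $\phi_v$. Node $\gamma_j$ computes $\phi_v$ from $\phi_b$, subtracts it, and sends $\xi_j$ to $t_1$.

In a limiter cell write $p=p_v$ and $c=c_v(\theta)$. Node $\alpha_1$ computes $\phi_v$, which is forwarded along the path in $cn$ symbols. The remaining space on $g_1,\dots,g_q$ carries $q(1-c)n=(q-p-\theta)n$ symbols of $X_1$ from $u$ to the nodes $\gamma_j$. Thus $u$ can receive $\theta n$ more symbols of $X_1$, and it hands them to the side node of the next limiter, if there is one. The node $u_0$ does the same for the first limiter. Hence $w$ holds $(p+\theta)n=qcn$ symbols of $X_1$, which exactly fill the edges $z_1,\dots,z_q$.

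Terminal $t_1$ receives $(N-\theta)n$ symbols of $X_1$. Node $d$ recovers $X_2$ and forwards it. This proves the two achievability claims.

For $\theta=0$ and $r=0$ they give $k_{1-1}\ge N$. Counting the edges at $s_1$ and $t_1$ then gives $k_{1-1}=k_{1-12}=k_{12-1}=N$. There is one edge at $s_2$ and one at $t_2$, and $z_0$ connects both sources to both terminals. This gives the five entries equal to one. Finally, $\Gamma(1/2)$ has positive caps, so it passes a positive rate with all $\phi_v$ injective. A sum rate above $N$ is therefore achievable, and $k_{12-12}=N+1$.
\end{IEEEproof}

The next lemma shows that no code can make essentially better use of a cell.

\begin{lemma}
\label{lem:slack}
\textit{Rate Slack Lemma.} Let $(R_1,R_2)\in C(G_\Gamma)$ and $\theta=N-R_1$. There is a polymatroid $h\in\mathcal A$ on the gates with $h(x)\le1$,
\begin{align*}
&h(v|a,b)=0&&\text{at joins},\\
&h(v|a)=0,\quad h(v|b)\le\theta/q_v&&\text{at meets},\\
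&h(v|a)=0,\quad h(v)\le(p_v+\theta)/q_v&&\text{at limiters},
\end{align*}
and $R_1+R_2\le N+h(\out)$. If $(R_1,R_2)\in C_F(G_\Gamma)$, one can take $h\in\mathcal L_F$.
\end{lemma}

\begin{IEEEproof}
Take codes achieving the pair, and divide the joint entropies of the messages and edge signals by $n$ (by $n\log|F|$ for linear codes). These are bounded, by Fano's inequality for the messages. Let $H$ be their limit along a subsequence. We denote the signal on an edge by the name of the edge. Each edge has $H\le1$, the messages are independent, $H(X_i)\ge R_i$, and the decoding conditions hold exactly for $H$.

Let $Z$ consist of $z_0$, the direct edges, and the edges $z_j$ of all cells. These $N$ edges determine everything $t_1$ receives, so $H(X_1|Z)=0$. Consequently
\begin{equation}
\label{eq:Z}
H(Z|X_1)\le\theta,\qquad H(Z|X_2)\ge N-\theta .
\end{equation}
Put $Q=(X_1,Z)$, and define $h(S)=H(\{e_v:v\in S\}\,|\,Q)$ for each set $S$ of gates. A conditional entropy function is an average of entropy functions, so $h\in\mathcal A$. For a linear code it is a rank function in a quotient space, so $h\in\mathcal L_F$ in that case.

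Since $X_2$ is decoded from $z_0$ and $e_{\out}$,
\[
R_2\le H(X_2|X_1)\le H(Z|X_1)+H(X_2|Q)\le\theta+h(\out).
\]
This is the sum rate bound. The conditions at the input and at joins are clear.

Now fix a cell $v$. Write $q=q_v$, and put $p=p_v$ for a limiter and $p=0$ for a meet. Everything sent by $u$ is a function of $X_1$. Hence, given $Q$, each of $e_a,g_1,\dots,g_q,e_v$ determines the next. In particular $h(v|a)=0$.

Let $Z_v=(z_1,\dots,z_q)$. Let $A_<$ be the edges leaving $s_1$ that belong to the base or to earlier cells. The edges of $Z$ in the base and in earlier cells are equal in number to those of $A_<$, and they are functions of $(X_2,A_<)$. Bounding each edge of $A_<$, and each edge of $Z$ in a later cell, by one, we obtain
\[
H(Z|X_2)\le(N-q)+H(Z_v|X_2,A_<).
\]
By (\ref{eq:Z}), $H(Z_v|X_2,A_<)\ge q-\theta$.

Let $W$ be the set of edges entering the side node $w$. It is determined by $X_2$, $A_<$ and $p$ further edges. Therefore
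\[
\sum_{j=1}^qH(z_j|W)\ge H(Z_v|W)\ge q-\theta-p .
\]
On the other hand, $z_j$ belongs to $Q$ and is a function of $(g_j,W)$. So for every $j$,
\begin{align*}
H(e_v|Q,W)&\le H(g_j|Q,W)\le H(g_j|z_j,W)\\
&=H(g_j|W)-H(z_j|W)\le1-H(z_j|W).
\end{align*}
Averaging over $j$ gives $H(e_v|Q,W)\le(p+\theta)/q$. For a limiter, $W$ is a function of $X_1$, and the left side is $h(v)$. For a meet, $W=\{e_b\}$, and the left side is $h(v|b)$.
\end{IEEEproof}

\subsubsection{Circuits that test a polymatroid}

\begin{lemma}
\label{lem:test}
\textit{Test Lemma.} Let $\rho$ be a rational function on the subsets of a finite nonempty set $J$, with $\rho(\emptyset)=0$ and $0<\rho(S)<1$ for $S\ne\emptyset$. One can compute a circuit $\Gamma_\rho$, with caps in $(0,1)$, that has the following properties.
\begin{itemize}
\item[(i)] If $\rho\notin\mathcal K$, then $\val_{\mathcal K}(\Gamma_\rho)<1$.
\item[(ii)] If $\rho\in\mathcal A$, then $\Gamma_\rho$ passes rate one.
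\item[(iii)] If $\rho\in\mathcal L_F$, then $\Gamma_\rho$ passes rate one over $F$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For $i\in J$ and nonempty $S\subseteq J$ define
\begin{gather*}
l_S=[x]_{\rho(S)},\qquad m_S=[x]_{1-\rho(S)},\qquad y_i=\bigwedge_{S\ni i}l_S,\\
\out=\bigwedge_S\Bigl(m_S\vee\bigvee_{i\in S}y_i\Bigr),
\end{gather*}
and write $y_S=(y_i)_{i\in S}$.

(i) Suppose that a valuation $h\in\mathcal K$ has $h(\out)=1$. Then $h(y_S)\le h(l_S)\le\rho(S)$. Also $1\le h(m_S,y_S)\le1-\rho(S)+h(y_S)$. Thus $h(y_S)=\rho(S)$ for all $S$, and $\rho\in\mathcal K$.

(ii) Fix $\eta>0$. Choose random variables $(Y_i)_{i\in J}$ with rational probabilities such that $H(Y_J)<1$ and, for all nonempty $S$,
\begin{equation}
\label{eq:approx}
\begin{split}
H(Y_S)&<(1+\eta)\rho(S),\\
1-H(Y_S)&<(1+\eta)(1-\rho(S)).
\end{split}
\end{equation}
Let $\ell$ be a large multiple of the denominators. Let $\mathcal T$ be the set of sequences of length $\ell$ whose empirical distribution is that of $Y_J$. Put $\mathcal X=\mathcal T\times\mathcal U$, where $|\mathcal U|=\lceil2^{\ell(1-H(Y_J))}\rceil$. Then $|\mathcal X|=2^{\ell+o(\ell)}$.

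Let $\pi_S$ be the projection of $\mathcal X$ onto the component sequences indexed by $S$. It takes $2^{\ell H(Y_S)+o(\ell)}$ values. Permutations of the $\ell$ positions act transitively on $\mathcal T$, so all fibers of $\pi_S$ have the same size $2^{\ell(1-H(Y_S))+o(\ell)}$.

Assign $\pi_S$ to $l_S$, and assign to $m_S$ the index of a point within its fiber of $\pi_S$. Assign $\pi_{\{i\}}$ to the meets that form $y_i$, and to each join the pair of its arguments. Each bracket in $\out$ is then injective, so we may assign the identity to the remaining meets. By (\ref{eq:approx}), for large $\ell$ this is a solution of length $(1+\eta)\ell$. Its rate tends to $1/(1+\eta)$.

(iii) Choose $\ell$ and linear maps $\pi_{\{i\}}$ on $\mathcal X=F^\ell$ such that the ranks of their tuples $\pi_S$, divided by $\ell$, satisfy (\ref{eq:approx}). This is possible since $\rho\in\mathcal L_F$ and $\rho(J)<1$. Assign to $m_S$ a linear projection onto $\ker\pi_S$, and proceed as in (ii), with length $(1+\eta)\ell\log|F|$.
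\end{IEEEproof}

Yashfe \cite[Thm. 1]{yashfe} proved that no algorithm decides, given a finite set and an integer function on its subsets, whether that function is almost entropic. We obtain the following.

\begin{theorem}
\label{th:member}
From $\rho$ as in the Test Lemma one can compute $N$ and a network $G$ with cut vector $\kappa_N$ such that
\begin{align*}
(N,1)\in C(G)&\iff\rho\in\mathcal A,\\
(N,1)\in C_F(G)&\iff\rho\in\mathcal L_F
\end{align*}
for every finite field $F$. No algorithm decides, given $N$ and a network with cut vector $\kappa_N$, whether its sum capacity is $N+1$.
\end{theorem}

\begin{IEEEproof}
Write each cap of $\Gamma_\rho$ as $p_v/q_v$, take $q_v=1$ at meets, and let $G$ be the resulting network. At $\theta=0$ the Rate Slack Lemma produces a valuation of $\Gamma_\rho$, and $R_2=1$ forces $h(\out)=1$. Part (i) of the Test Lemma then gives the implications from left to right. Parts (ii) and (iii) and the Embedding Lemma give the converses.

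Given an integer set function, reject it if it is not a polymatroid, and accept it if it is zero. Otherwise delete its elements of rank zero and divide it by twice its largest value. Neither step affects membership in $\mathcal A$, and the result satisfies the hypothesis of the Test Lemma. Since the sum capacity is $N+1$ exactly when $(N,1)\in C(G)$, an algorithm for our problem would contradict \cite{yashfe}.
\end{IEEEproof}

The Test Lemma separates nonlinear from linear codes, but only by a small amount. A circuit has one input and one output, so it can be inserted into itself, and this multiplies the losses.

\begin{lemma}
\label{lem:amp}
\textit{Amplification Lemma.} For every $\mu>0$ there is a circuit $\Delta$, with caps in $(0,1)$, that passes rate one and has $\val_{\mathcal I}(\Delta)\le\mu$.
\end{lemma}

\begin{IEEEproof}
Ingleton's inequality fails in the standard example where $C,D$ are independent uniform bits, $A=\min(C,D)$ and $B=\max(C,D)$. Its right side is then zero and its left side is positive. The cone $\mathcal A$ on four elements has full dimension, because it contains the fifteen linearly independent functions $S\mapsto\min(1,|S\cap T|)$, $T\neq\emptyset$. Its rational interior points are therefore dense in it. After scaling one of them, we get $\rho\in\mathcal A\setminus\mathcal I$ as in the Test Lemma. The circuit $\Gamma=\Gamma_\rho$ passes rate one, and $\val_{\mathcal I}(\Gamma)\le\lambda$ for some $\lambda\in(0,1)$.

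Suppose that $\Delta$ passes rate one and that $\val_{\mathcal I}(\Delta)\le\mu$. It suffices to construct $\Delta'$ with the same properties and with $\lambda\mu$ in place of $\mu$. Regard the input of $\Gamma$ as having cap one. After the input, and after each limiter $v$ of $\Gamma$, insert a copy of $\Delta$ that has this gate as its input. Multiply the caps in the copy by the cap $c$ of the gate. Wherever $\Gamma$ used the gate, use the output of the copy instead.

Let $h\in\mathcal I$ be a valuation of the resulting circuit $\Delta'$. On a copy of $\Delta$, the function $h/c$ is a valuation of $\Delta$. So the output of the copy has $h\le c\mu$, and it is determined by the input of the copy. If these outputs stand in for the input and the limiters of $\Gamma$, then $h/\mu$ restricts to a valuation of $\Gamma$. Hence $h(\out)\le\lambda\mu$.

Next take a solution of $\Gamma$ of large length $n$ and rate at least $1-\eta$, and put $n'=n/(1-\eta)$. For each cap $c$, the circuit $\Delta$ has a solution of length $cn'$ on a set with at least $2^{cn}$ elements. Inject the values of the gate with cap $c$ into this set, and use that solution in the copy. The output of the copy then determines its input. This gives a solution of $\Delta'$ of length $n'$ and rate at least $(1-\eta)^2$.
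\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
The supporting lines of a profile at interior points have nonnegative slope and intercept, and finitely many of them approximate it uniformly. Raising their coefficients slightly, we find simple profiles with
\[
f\le\tilde f\le f+\varepsilon/2,\qquad g\le\tilde g\le g+\varepsilon .
\]
If $g$ is simple, take $\tilde g=g$.

We first build a circuit for a simple profile. Write one of its lines as $(P+m\theta)/q$ with integers $P\ge0$ and $m\geq1$. Taking $q$ large ensures $P\le m(q-1)$, so $P=p_1+\dots+p_m$ with $0\le p_i<q$. Apply $m$ limiters with parameters $(p_i,q)$ to a common argument, and join their outputs. Connect these stages in series, one for each line. Call the resulting circuits $\Psi_{\tilde f}$ and $\Psi_{\tilde g}$.

By splitting the message among the limiters of each stage, $\Psi_{\tilde g}(\theta)$ passes rate $\min(1,\tilde g(\theta))$ over every field. Conversely, its output is determined by the output of each stage. So for $h$ as in the Rate Slack Lemma, its output has $h\le\tilde g(\theta)$. The same statements hold for $\tilde f$.

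By the Amplification Lemma and (\ref{eq:cont}), there are $\delta>0$ and a circuit $\Delta$ that passes rate one and has $\val^\delta_{\mathcal I}(\Delta)\le\varepsilon/2$. Write its caps as $p_v/q_v$, and take $q_v\ge1/\delta$ at all its limiters and meets. Let $\Gamma$ be the circuit
\[
\out=\Psi_{\tilde g}\bigl[\,\Psi_{\tilde f}[x]\vee\Delta[x]\,\bigr],
\]
where square brackets enclose the input of a subcircuit. Let $G=G_\Gamma$, with direct edges added to reach the given $N$. It has cut vector $\kappa_N$.

\emph{Achievability.} Let $\theta\in[0,1]$ be rational. The caps in $\Delta$ do not decrease with $\theta$. Using $\Delta$, and constants in $\Psi_{\tilde f}$, the circuit $\Gamma(\theta)$ passes rate $\min(1,\tilde g(\theta))$. Using $\Psi_{\tilde f}$, and zeros in $\Delta$, it passes rate $\min(1,\tilde f(\theta),\tilde g(\theta))$ over every $F$. The Embedding Lemma applies, and capacity regions are closed and closed downward. Since $f\le\min(\tilde f,\tilde g)$, we get $\mathcal R_N(\tilde g)\subseteq C(G)$ and $\mathcal R_N(f)\subseteq C_F(G)$.

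\emph{Converse.} The cuts give $R_1\le N$ and $R_2\le1$. Let $\theta=N-R_1\le1$, and take $h$ from the Rate Slack Lemma. Then $h(\out)\le\tilde g(\theta)$, which gives $C(G)\subseteq\mathcal R_N(\tilde g)$. For a pair in $C_F(G)$ we have $h\in\mathcal L_F\subseteq\mathcal I$, and $h$ restricts to a $\delta$-valuation of $\Delta$. The outputs of $\Psi_{\tilde f}$ and $\Delta$ determine $\out$, so
\[
h(\out)\le\tilde f(\theta)+\varepsilon/2\le f(\theta)+\varepsilon .
\]
Hence $C_F(G)\subseteq\mathcal R_N(f+\varepsilon)$.
\end{IEEEproof}

The codes of the Embedding Lemma make no errors, and the Rate Slack Lemma remains true if $t_2$ is given $X_1$. Theorems \ref{th:main} and \ref{th:member} therefore also hold for the closure of the zero-error rates, and for two-unicast-Z networks, in which $t_2$ knows $X_1$.

\subsection{Many Session Case}

Say that a cut vector \emph{guarantees} a rate vector if that rate vector is achievable in every network with this cut vector. It guarantees the rate vector \emph{over} $F$ if the same holds with linear codes over $F$. The results above concern what a cut vector leaves undecided. We now show that what it guarantees is also hard to find, once the number of sessions may grow.

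\begin{theorem}
\label{th:many}
Let $G$ be a multiple unicast network, let $R$ be a vector of positive integer rates, and let $m=\sum_iR_i$. In time polynomial in $m$ and the size of $G$, one can construct a network $G^+$ with the following property. The cut vector of $G^+$ guarantees rate one to its first $m$ sessions and rate zero to the others if and only if $R\in C(G)$. It guarantees these rates over $F$ if and only if $R\in C_F(G)$.
\end{theorem}

A \emph{scheme} is a directed acyclic graph $D$ with $m$ input vertices, which have no parents, and $m$ output vertices. In a code for $D$, each vertex holds one block of $n$ symbols. The block of the $i$th input is a function of the $i$th message, and every other block is a function of the blocks of its parents. The $i$th message is decoded from the $i$th output.

Call $D$ \emph{sparse} if it arises from a scheme with in-degrees at most two by subdividing every arc once. Every arc then has an end with exactly one parent and one child. It follows that
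\begin{itemize}
\item[(a)] an arc $u\to v$ is the only directed path from $u$ to $v$;
\item[(b)] if $v$ has two parents, then $v$ is the only child of each.
\end{itemize}

From a sparse scheme with $L$ vertices we form a network $D^+$. For each vertex $v$ it has a source $s_v$, a terminal $t_v$ and a path $s_v\to v^-\to v^+\to t_v$. For each arc $u\to v$ it has an edge $u^+\to v^-$. For $i\le m$, session $i$ joins the source of the $i$th input to the terminal of the $i$th output. The other sources and terminals are paired arbitrarily.

\begin{lemma}
\label{lem:sim}
\textit{Simulation Lemma.} Every network with the same cut vector as $D^+$ can carry out every code for $D$, with the same length and error probability. A linear code is carried out linearly.
\end{lemma}

\begin{IEEEproof}
Let $S$ and $T$ be the sets of all sources and all terminals, and write $k(\cdot,\cdot)$ for minimum cuts. The following hold in $D^+$, and hence in the given network.
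\begin{itemize}
\item[(c)] $k(S,T)=L$, and $k(s_v,T)=k(S,t_v)=1$ for all $v$.
\item[(d)] $k(s_u,t_v)=0$ unless $v$ is $u$ or a descendant of $u$.
\item[(e)] For $u\ne v$, we have $k(S\setminus s_v,T\setminus t_u)\ge L-1$ if and only if $u\to v$ is an arc.
\end{itemize}
For (e), an arc gives a path from $s_u$ to $t_v$ that avoids the other $L-2$ paths $s_w\to w^-\to w^+\to t_w$. Without the arc, the $L-2$ edges $w^-\to w^+$ with $w\ne u,v$ form a cut.

In the given network take $L$ edge disjoint paths from $S$ to $T$. By (c), each source and each terminal is an end of exactly one. By (d) and acyclicity, the path $P_v$ that starts at $s_v$ ends at $t_v$. For $u\neq v$, a \emph{link} from $u$ to $v$ is a directed path, possibly of length zero, that leads from a node of $P_u$ to a node of $P_v$ and uses no edge of any $P_w$. We establish four facts.

\emph{1) A link from $u$ to $v$ exists only if $u\to v$ is an arc.} The link gives a path from $s_u$ to $t_v$ that is edge disjoint from all $P_w$ with $w\ne u,v$. Now apply (e).

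\emph{2) Every arc $u\to v$ has a link.} By (e) and (c), there are $L-1$ edge disjoint paths with one end at each member of $S\setminus s_v$ and of $T\setminus t_u$. Subtract from their flow the flow along the paths $P_w$ with $w\ne u,v$. The difference is a unit flow from $s_u$ to $t_v$, and it is negative only on edges of these paths. So there is a walk from $s_u$ to $t_v$ that crosses every edge outside the paths $P_w$ in the forward direction.

List $u$, then the label $w$ of each edge of a path $P_w$ on the walk, and then $v$. Any two consecutive distinct labels are joined by a link, and hence by an arc. The labels thus trace a directed path from $u$ to $v$ in $D$. By (a) this path is the single arc $u\to v$, which therefore has a link.

\emph{3) If $u\to v\to w$, then on $P_v$ a link from $u$ ends strictly before a link to $w$ starts.} By (a), $u\to w$ is not an arc. By 1), the two links are therefore disjoint. Suppose the order were otherwise. We could then join $s_u$ to $t_v$ through the first link and $s_v$ to $t_w$ through the second, on edge disjoint paths. Together with the other $L-3$ paths this contradicts (e).

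\emph{4) Links of arcs $u\to v$ and $u'\to v'$ share an edge only if $u=u'$ or $v=v'$.} Suppose that they share an edge and that neither equality holds. If $u=v'$, we get a link from $u'$ to $v$, contrary to 1) and (a). Otherwise we get a link from $u$ to $v'$. Then $v'$ has the two parents $u$ and $u'$, while $u$ has the two children $v$ and $v'$, contrary to (b).

Choose one link for each arc. We deliver the block of each vertex $v$ to $t_v$ and to the starting nodes of all links from $v$, taking the vertices in topological order. If $v$ has no parent, $s_v$ sends the block along $P_v$. Otherwise, extend each link into $v$ along $P_v$ to $t_v$. If there is one such path, its first node computes the block of $v$. If there are two, they carry the blocks of the parents up to their first common node, which computes the block of $v$. In both cases the block is forwarded along one of the extended paths. By 3), it passes the start of every link from $v$.

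No edge has to carry two different blocks. Edges of $P_v$ are used only in the step for $v$. By 4) and (b), the links into a vertex with two parents share edges with no other link. The remaining links share edges only if they leave the same vertex $u$. For these we let the link carry the block of $u$ and do the computation at its last node, so they carry the same block.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:many}]
Form a scheme with one vertex for each edge of $G$, and with $R_i$ inputs and $R_i$ outputs for session $i$. The parents of an edge are the edges entering its tail, or the inputs of session $i$ if its tail is $s_i$. The parents of an output of session $i$ are the edges entering $t_i$. By splitting message $i$ into $R_i$ equal parts, or by concatenating such parts, we see that the scheme supports unit rates if and only if $G$ supports $R$.

Next we replace each vertex with $d\ge3$ parents by $d$ chains of vertices of in-degree two, each of which collects from all $d$ parents, and one more chain, which collects from the ends of these $d$ chains. The end of the last chain takes the place of the vertex. Its block is still a function of the original parents, so no new rates become achievable.

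No rates are lost either. Run a fixed number of copies of a code, divisible by every in-degree, and split the copies into $d$ equal groups. Chain $j$ collects the $j$th group from each parent, which fills one block, and computes the $j$th group of the result. The last chain assembles the $d$ groups. Subdividing all arcs now gives a sparse scheme $D$ with the same achievable rates. Every step preserves linearity.

Put $G^+=D^+$. If $R\in C(G)$, the Simulation Lemma shows that the stated rates are guaranteed. Conversely, if they are guaranteed, then they are achievable in $D^+$ itself. Fix the messages of the other sessions to values that do not increase the error probability. The signals on the edges $v^-\to v^+$ then form a code for $D$, so $R\in C(G)$. The linear case is the same, with those messages set to zero.
\end{IEEEproof}

Applying this to the networks of Theorem \ref{th:member} and Corollary \ref{cor:gap} gives the following.

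\begin{corollary}
When the number of sessions is part of the input, no algorithm decides whether the cut vector of a given network guarantees a given vector of rates in $\{0,1\}$. Moreover, some cut vector guarantees such a rate vector but does not guarantee it over any finite field.
\end{corollary}

\section{Comparison with existing results}
\label{sec:comp}

For the cut vector $\kappa_N$, the region of \cite{hr} reduces to time sharing, and \cite{hricc} enlarges it to $\mathcal R_N(0)$. The works \cite{hr,hricc,ef,xu} all use linear codes. Corollary \ref{cor:gap} shows that no linear scheme, even one that knows the whole topology, improves substantially on $\mathcal R_N(0)$ in certain networks whose capacity is the cut-set bound. The separation is almost the entire rate of the second session at $R_1=N$. As a fraction of the sum rate it is small.

The closest earlier result is that of Kamath, Anantharam, Tse and Wang \cite{katw}. They reduce exact zero-error solvability of $k$ unit rate sessions to the double unicast rate pair $(k-1,k)$. With \cite{dfz}, they deduce that linear codes are insufficient for two sessions. Their proof imposes conditions through butterfly gadgets, in which interference has to be cancelled, and our meet cell uses the same principle. What is new here is that one session and both cross cuts stay at one unit, that the statements concern the Shannon capacity region, and that two entire regions are prescribed. The limiter cell makes this possible. It creates edges of fractional capacity from unit edges, and it lets all of them reuse one rate reduction $\theta$.

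For $N=1$ the capacity region is known \cite{ws,sd}. Zeng, Cadambe and M\'edard \cite{zcm} characterize the pair $(N,1)$ by the generalized network sharing bound in two-unicast-Z networks that satisfy additional conditions. Fahim and Cadambe \cite{fc} show that this bound and scalar linear codes are both insufficient for two-unicast-Z networks in general. Theorem \ref{th:member} shows that, without additional conditions, no computable criterion describes achievability of $(N,1)$.

Chan and Grant \cite{cg} encoded entropy vectors in network coding problems with many terminals, and the Test Lemma is a circuit version of that idea. Its use of type classes follows Chan and Yeung \cite{cy}. Blasiak, Kleinberg and Lubetzky \cite{bkl} amplified coding gaps by substituting an index coding problem into itself, which increases the number of sessions. The Amplification Lemma does the corresponding thing inside one session. Undecidability of exact solvability for general networks is due to Li \cite{li}, and related results are in \cite{ky}. Our undecidability statements rest on \cite{yashfe}.

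Our results have three limits. First, $N$ grows with the construction, and we do not know whether a single cut vector admits infinitely many capacity regions. Second, we do not prove that every capacity region with cut vector $\kappa_N$ has the form $\mathcal R_N(g)$. Third, Theorem \ref{th:many} uses a growing number of sessions, so it says nothing about the region guaranteed for two or three sessions.

\end{document}
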